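# Equalizing Entire xROC Curves in Bipartite Ranking through an Ordering Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-processing methods for fair bipartite ranking interleave the ranked lists of protected groups until the two cross-group ROC (xROC) curves have equal areas. We ask whether the curves themselves can be made identical without changing the order inside any group. For two groups the answer is always yes, and a linear-time algorithm, `xMatch`, achieves this on finite data up to the weight of one instance. If the groups' ROC curves are concave, the common xAUC can be made at least the mean of the two within-group AUCs, and the weight 1/2 in this bound is optimal. With more groups, equality on a prescribed set of pairs is always attainable if and only if those pairs form a forest. In particular, there are three groups with concave ROC curves on which every ordering fails. We also give an exact criterion for continuous, strictly increasing rescorings. For binormal scores, it requires the probit ROC lines to be parallel or concurrent.

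## 1 Introduction

Risk scores are often used to rank people from different groups in a single queue. Kallus and Zhou [2] audit such a ranking through the curve $\mathrm{xROC}(a,b)$, which plots the true positive rate of group $a$ against the false positive rate of group $b$. They call its area xAUC, and they measure disparity by the difference between the areas of $\mathrm{xROC}(a,b)$ and $\mathrm{xROC}(b,a)$.

Cui, Pan, Zhang and Wang [1] reduce this difference by optimizing the *cross-group ordering*, an interleaving that preserves the order within each group. Their algorithm `xOrder` comes with a guarantee on the two areas. They also plot the two xROC curves and observe that `xOrder` brings the curves themselves close together. This matters because curves of equal area can disagree badly at the thresholds actually used.

How close can the curves be brought? An interleaving leaves each group's own ROC curve unchanged, so when these curves differ it cannot equalize the groups' score distributions. One might expect a similar obstruction for the xROC curves. We show that there is none for two groups, and that one appears with three.

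- **Two groups.** Identical xROC curves are always attainable, and `xMatch` computes the adjustment in linear time (Theorem 1).
- **Utility.** For concave ROC curves, the common xAUC can be kept above a sharp lower bound, the mean of the within-group AUCs (Theorem 2). This follows from an area inequality for staircases between two concave curves.
- **Multiple groups.** We determine which sets of pairs can always be equalized (Theorem 3), and when a continuous, strictly increasing rescoring can equalize all pairs (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the algorithm and the main theorems. Section 5 gives examples, Section 6 treats unseen data, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Works

**Ranking fairness.** The xAUC criterion [2] and pairwise ranking fairness [3] compare scalar quantities. So do the post-processing methods aimed at xAUC: a logistic rescoring [2], dynamic programming over interleavings [1], and optimal transport [7]. The closest guarantee to ours is Theorem 1 of [1]. It bounds the difference of areas by $\max(1/n_1^a,1/n_1^b)$ for two groups, using a quadratic-time algorithm. We bound the distance between the whole curves.

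**Curve-based fairness.** Vogel, Bellet and Clémençon [4] explain the limitations of area constraints and propose aligning the groups' class-conditional score distributions. Equalized odds [5] and FROC [6] use randomized classifiers to align within-group error rates. Full alignment in these senses changes at least one group's ROC curve whenever the curves differ. We know of no earlier result on exact equality of xROC curves.

**Iteration theory.** Several of our tools are classical. Every increasing homeomorphism of an interval has a functional square root [8]. Staircases between two curves are the cobweb, or McCabe–Thiele, construction [9]. Commutation conditions arise when curves are made parallel by changing axes [10]. Our three-group example compares two maps that agree on both sides of a perturbation, as the Mather invariant does [11].

## 3 Bipartite Ranking Fairness for Entire Curves

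### 3.1 Notations

A *curve* is the image of a continuous, coordinatewise nondecreasing path from $(0,0)$ to $(1,1)$. Any two points of a curve are comparable coordinatewise. A curve $C$ meets each line $x+y=\ell$, $0\le\ell\le2$, in exactly one point $C(\ell)$. We use the Lévy distance

$$d(C,C')=\max_\ell\|C(\ell)-C'(\ell)\|_\infty .$$

The area between two curves is at most $2d(C,C')$.

A curve is *regular* if it is the graph of an increasing homeomorphism of $[0,1]$, and we then identify it with that function. It is *concave* if the region below it is convex. Scores that are calibrated within a group have a concave ROC curve.

Group $g$ has ROC curve $R_g$, with area $\mathrm{AUC}_g$ below it. For a finite ranked list with $n_1^g\ge1$ positives and $n_0^g\ge1$ negatives, $R_g$ is the usual lattice path. We write $n_{\min}$ for the smallest of these counts and $n$ for their sum.

### 3.2 Disparity Metrics

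**Definition 1 (Cross-group ordering).** An *ordering* of $K$ groups is a continuous nondecreasing path $(\ell_g(t))_g$ from $(0,\dots,0)$ to $(2,\dots,2)$. At time $t$, the false and true positive rates of group $g$ are $(F_g(t),T_g(t))=R_g(\ell_g(t))$.

Here $t$ is a threshold moving down the combined ranking. A *merge* of finite lists, as in [1], is an ordering that traverses one whole instance at a time. An ordering of regular curves is *strict* if every $\ell_g$ is strictly increasing. Strict orderings correspond to continuous, strictly increasing rescorings of the groups onto a common range.

**Definition 2 (xROC disparity).** The curve $\mathrm{xROC}(a,b)$ is traced by $(F_b(t),T_a(t))$, and $\mathrm{xAUC}(a,b)$ is the area below it. We define

$$\Delta\mathrm{xROC}(a,b)=d\big(\mathrm{xROC}(a,b),\mathrm{xROC}(b,a)\big).$$

An ordering is *fair* if this vanishes for every pair of groups.

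A fair ordering equalizes xAUC and every partial or weighted area under the xROC curves. For a negative of one group, consider the fraction of the other group's positives ranked above it, which is the conditional xAUC of [2]. Fairness says that this fraction has the same distribution for both groups.

### 3.3 Problem Formulation

We seek a fair ordering with large xAUC. For two regular curves, fairness is an invariance property.

**Proposition 1.** Let $R_a,R_b$ be regular, and put $\sigma(x,y)=(R_a^{-1}(y),R_b(x))$.

1. Every curve $C$ is $\mathrm{xROC}(a,b)$ for some ordering, and then $\mathrm{xROC}(b,a)=\sigma(C)$. Thus the ordering is fair if and only if $\sigma(C)=C$.
2. In a fair ordering, $C$ lies between $R_a$ and $R_b$.
3. In a fair ordering, if $R_a(x)=R_b(x)$, then $F_a(t)=x$ if and only if $F_b(t)=x$.

## 4 Algorithm

### 4.1 xMatch for Two Protected Groups

Given a merge, read off two words of labels. The word $u$ records the positives of $a$ and the negatives of $b$, and it spells out $\mathrm{xROC}(a,b)$. The word $v$ records the positives of $b$ and the negatives of $a$. The algorithm always tries to extend whichever word is behind.

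> **Algorithm 1: `xMatch`**
>
> **Input:** two ranked lists with binary labels.
>
> 1. *Split.* Lay the negatives of each list along $[0,1]$, in rank order and with equal lengths. Cut both lists at all multiples of $1/n_0^a$ and $1/n_0^b$. Do the same for the positives, using $1/n_1^a$ and $1/n_1^b$. Replace each instance by its pieces.
> 2. *Match.* Output the pieces one at a time, maintaining the words $u$ and $v$.
>    - If $|u|=|v|$, output the next piece of any nonempty list.
>    - Otherwise, let $z$ be the first letter of the longer word beyond the length of the shorter. Output the next piece of the list that supplies the letter $z$ to the shorter word, whatever the label of that piece.
> 3. *Round.* Place each positive at its first piece and each negative at its last piece.

**Theorem 1.**

1. On ranked lists, `xMatch` uses $O(n)$ operations and returns a merge with $\Delta\mathrm{xROC}\le1/n_{\min}$. If $n_1^a=n_1^b$ and $n_0^a=n_0^b$, the merge is exactly fair.
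2. Any two ROC curves admit a fair ordering. Any two regular ones admit a strict fair ordering.

**The testing phase.** A new instance of group $g$ is placed directly below the last training instance of $g$ whose score is at least its own. If there is none, it goes above all training instances, with group $a$ first. New instances of one group in the same gap are sorted by score. No test labels are needed.

### 4.2 Utility of Fair Orderings

Let $R_a,R_b$ be regular. A *band* is a maximal open interval on which $R_a\ne R_b$. On a band with $R_a<R_b$, choose any $x_0$ and define, for $k\in\mathbb Z$,

$$y_k=R_a(x_k),\qquad R_a(x_{k+1})=R_b(x_k).$$

The *staircase* through $x_0$ is the polygon

$$\cdots\to(x_k,y_k)\to(x_k,y_{k+1})\to(x_{k+1},y_{k+1})\to\cdots .$$

Its corners alternate between $R_a$ and $R_b$, and $\sigma$ sends each corner to the next. On bands with $R_b<R_a$, exchange the groups, which replaces $\sigma$ by $\sigma^{-1}$. Choosing a staircase on every band and following $R_a$ elsewhere gives a $\sigma$-invariant curve. We call the resulting fair ordering a *staircase ordering*.

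**Theorem 2.** If $R_a$ and $R_b$ are concave, there is a fair ordering with

$$\mathrm{xAUC}(a,b)=\mathrm{xAUC}(b,a)\ \ge\ \tfrac12(\mathrm{AUC}_a+\mathrm{AUC}_b).\tag{1}$$

If the curves are also regular, every staircase ordering satisfies (1).

The weight $1/2$ is optimal. For each $\varepsilon\in(0,1)$ there are distinct concave curves $R_a\le R_b$ for which every fair ordering has

$$\mathrm{xAUC}(a,b)\le\mathrm{AUC}_a+\frac{\mathrm{AUC}_b-\mathrm{AUC}_a}{2-\varepsilon}.$$

Let $\pi_y^g=\Pr[A=g\mid Y=y]$, where $A$ is the group and $Y$ the label. The overall AUC is $\sum_{g,g'}\pi_1^g\pi_0^{g'}\mathrm{xAUC}(g,g')$, with $\mathrm{xAUC}(g,g)=\mathrm{AUC}_g$. Hence (1) gives

$$\mathrm{AUC}\ \ge\ \frac{\pi_1^a+\pi_0^a}{2}\,\mathrm{AUC}_a+\frac{\pi_1^b+\pi_0^b}{2}\,\mathrm{AUC}_b .$$

So identical xROC curves never force the overall AUC below that of the weaker group.

### 4.3 Multiple Protected Groups

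Cui et al. handle more groups by inserting them one at a time. For entire curves, this works as long as each new group is compared with only one earlier group. No larger set of comparisons can be guaranteed by any method.

**Theorem 3.** Let $\Gamma$ be a simple graph whose vertices are the groups.

1. If $\Gamma$ is a forest, then for any ROC curves some ordering has $\Delta\mathrm{xROC}=0$ on every edge. For concave curves, it can also satisfy (1) on every edge.
2. If $\Gamma$ contains a cycle, there are regular concave ROC curves and $\delta>0$ such that every ordering has $\Delta\mathrm{xROC}\ge\delta$ on some edge.
3. Among all triples of curves, those with no fair ordering form an open dense set.

For strict orderings, the obstruction has an exact description.

**Theorem 4.** Regular curves $R_1,\dots,R_K$ admit a strict fair ordering if and only if there are pairwise commuting increasing homeomorphisms $\varphi_i$ of $[0,1]$ with $\varphi_i\circ\varphi_i=R_i^{-1}\circ R_1$ for every $i$.

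## 5 Examples

**Finite lists.** Let the labels of $a$ be $1100$ and those of $b$ be $0101$, from the top. Starting with $a$, `xMatch` returns

$$1^a\;0^b\;1^b\;1^a\;0^a\;0^b\;1^b\;0^a .$$

Both words are $u=v=1010$. The within-group AUCs are $1$ and $1/4$, yet the xROC curves coincide, with area $3/4$.

**Binormal scores.** Normal class-conditional scores give $R_i(x)=\Phi(\mu_i+\kappa_i\Phi^{-1}(x))$, where $\Phi$ is the standard normal distribution function and $\kappa_i>0$.

**Corollary 1.** Binormal groups admit a strict fair ordering if and only if the lines $z\mapsto\mu_i+\kappa_i z$ are all parallel or all pass through one point.

Two lines always satisfy this condition, while three generic lines do not.

## 6 Robustness Discussion

The guarantee of `xMatch` carries over to unseen data.

**Proposition 2.** Suppose the four class-conditional score distributions are continuous, and the training scores are independent draws from them. With probability at least $1-\gamma$, the ordering used in the testing phase has population disparity

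$$\Delta\mathrm{xROC}\le\frac1{n_{\min}}+\sqrt{\frac{2\log(8/\gamma)}{n_{\min}}}.$$

If the population ROC curves are regular and concave, then almost surely, as $n_{\min}\to\infty$, both population xAUCs have lower limit at least $\frac12(\mathrm{AUC}_a+\mathrm{AUC}_b)$.

## 7 Conclusion

For two groups, an interleaving can equalize the entire xROC curves, with a sharp utility guarantee for concave ROC curves. With more groups, this extends to forests of comparisons and no further. We have not determined the AUC-optimal fair ordering, the largest possible $\delta$ in Theorem 3, or a criterion for non-strict orderings of three groups. Our results are theoretical, and we report no experiments.

## Appendix

### A. Stability and Proof of Proposition 1

**Lemma 1.**

1. If every point of $C$ is within $\varepsilon$ of some point of $C'$ in the sup norm, then $d(C,C')\le\varepsilon$.
2. The set of orderings is compact, and the xROC curves depend continuously on the ordering and the ROC curves jointly.

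*Proof.* (1) Let $(x,y)\in C$ be within $\varepsilon$ of $(x',y')\in C'$, and let $(x+r,y-r)\in C'$. If $|r|>\varepsilon$, these two points of $C'$ are incomparable, which is impossible.

(2) Parametrize orderings by $t=\sum_g\ell_g\in[0,2K]$. They are then 1-Lipschitz, so they form a compact set by the Arzelà–Ascoli theorem. Each map $\ell\mapsto R_g(\ell)$ is 1-Lipschitz. Changing the ordering by $\varepsilon$ and the ROC curves by $\varepsilon'$ therefore changes every $F_g(t)$ and $T_g(t)$ by at most $\varepsilon+\varepsilon'$. Now apply (1). ∎

In any fair ordering, $(F_b,T_a)$ and $(F_a,T_b)$ lie on the same curve and so are comparable. Hence at all times

$$(F_a-F_b)(T_a-T_b)\le0.\tag{2}$$

*Proof of Proposition 1.* (1) Given $C=\{(x(t),y(t))\}$, set $F_b=x$ and $T_a=y$. This determines an ordering. In any ordering $(F_a,T_b)=\sigma(F_b,T_a)$, which gives the claim.

(2) For $(x,y)\in C$, the point $\sigma(x,y)$ is comparable with $(x,y)$. Thus $(y-R_a(x))(R_b(x)-y)\ge0$.

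(3) If $F_a=x$ and $F_b\ne x$, then $T_a-T_b=R_b(x)-R_b(F_b)$ has the same strict sign as $F_a-F_b$. This contradicts (2). The converse is symmetric. ∎

### B. Proof of Theorem 1

**Matching.** After splitting there are at most $2n$ pieces. The lists have equally many pieces of each label, and the $j$-th piece of a given label has the same length in both.

We claim that the shorter word is always a prefix of the longer, and that the requested list is never empty. If $|u|=|v|$, then $u=v$ and any output preserves the claim. By symmetry, suppose $|u|>|v|$.

- If $z=1$, then $a$ has output more positive pieces than $b$, so $b$ is nonempty. A positive piece of $b$ extends $v$ by the correct letter. A negative piece of $b$ extends $u$.
- If $z=0$, then $b$ has output more negative pieces than $a$, so $a$ is nonempty. A negative piece of $a$ extends $v$ by the correct letter. A positive piece of $a$ extends $u$.

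This proves the claim. At the end $|u|=|v|$, so $u=v$, and both xROC curves of the split lists equal one polygon $\widehat C$. If the class counts of the groups agree, nothing was split and the merge is fair.

**Rounding.** Rounding preserves the order within each group. Traverse each instance during the time previously used by its selected piece. This raises each $T_g(t)$ and lowers each $F_g(t)$, by at most $1/n_{\min}$. So every point of either rounded xROC curve has the form $(x-\delta_1,y+\delta_2)$, with $(x,y)\in\widehat C$ and $0\le\delta_1,\delta_2\le1/n_{\min}$.

The point of $\widehat C$ on the same antidiagonal is $(x-\delta_1+r,\ y+\delta_2-r)$ for some $r$. It is comparable with $(x,y)$, so $r$ lies between $\delta_1$ and $\delta_2$. On every antidiagonal, both rounded curves therefore lie on the same side of $\widehat C$ and within $1/n_{\min}$ of it. This proves part 1.

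**Arbitrary curves.** Approximate $R_a$ and $R_b$ by lattice paths with step $1/N$. Part 1 gives a fair ordering for each $N$. By Lemma 1, a limit point of these orderings is fair for $R_a,R_b$.

**Strict orderings.** On a band with $R_a<R_b$, take a point $P$ strictly between the curves. Then $\sigma(P)$ exceeds $P$ in both coordinates. The points $\sigma^k(P)$ tend to the ends of the band as $k\to\pm\infty$, because $\sigma^2$ acts on $x$ by $R_a^{-1}\circ R_b$, which has no fixed point in the band.

Join $P$ to $\sigma(P)$ by a segment and take all its iterates under $\sigma$. They form a strictly increasing invariant arc. Treat the other bands in the same way, using $\sigma^{-1}$ where $R_b<R_a$, and follow $R_a$ outside the bands. The result is a regular invariant curve, and Proposition 1 turns it into a strict fair ordering. ∎

### C. Proof of Theorem 2

We use two elementary inequalities, with the convention $0/0=0$. First, if $0\le f\le M$ on $[0,w]$, then

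$$2\int_0^w rf(r)\,dr\ \ge\ \frac1M\Big(\int_0^w f\Big)^2.\tag{3}$$

For $M>0$, this follows on multiplying $r\ge M^{-1}\int_0^r f$ by $2f(r)$ and integrating. Second, the Cauchy–Schwarz inequality gives

$$\frac{X^2}{M}+\frac{Y^2}{N}\ \ge\ \frac{(X+Y)^2}{M+N}\tag{4}$$

for $M\ge0$ and $N>0$, provided $X=0$ whenever $M=0$.

**The staircase inequality.** Let the curves be regular and concave, and consider a staircase on a band with $R_a<R_b$. Put $w_k=x_{k+1}-x_k$ and $h_k=y_{k+1}-y_k$. Let $\alpha_k$ and $\beta_k$ be the right derivatives of $R_a$ and $R_b$ at $x_k$. These are positive, finite and nonincreasing in $k$.

The areas between the $k$-th step and the two curves are

$$L_k=\int_{x_k}^{x_{k+1}}(y_{k+1}-R_a)=\int_0^{w_k}r\,R_a'(x_k+r)\,dr,$$

$$U_k=\int_{x_k}^{x_{k+1}}(R_b-y_{k+1})=\int_0^{w_k}r\,R_b'(x_{k+1}-r)\,dr.$$

We show that $\sum_kL_k\ge\sum_kU_k$. Define the nonnegative quantities

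$$V_k=\frac{h_k^2}{\alpha_k+\beta_k},\qquad W_k=\frac{\alpha_{k+1}\beta_k\,w_k^2}{\alpha_{k+1}+\beta_k}.$$

The function $f(r)=R_a'(x_k+r)-\alpha_{k+1}$ takes values in $[0,\alpha_k-\alpha_{k+1}]$ and has integral $h_k-\alpha_{k+1}w_k$. By (3) and then (4),

$$
\begin{aligned}
2L_k&\ge\alpha_{k+1}w_k^2+\frac{(h_k-\alpha_{k+1}w_k)^2}{\alpha_k-\alpha_{k+1}}\\
&\ge\alpha_{k+1}w_k^2-\frac{(\alpha_{k+1}w_k)^2}{\alpha_{k+1}+\beta_k}+\frac{h_k^2}{\alpha_k+\beta_k}=W_k+V_k .
\end{aligned}
$$

The function $f(r)=\beta_k-R_b'(x_{k+1}-r)$ takes values in $[0,\beta_k-\beta_{k+1}]$ and has integral $\beta_kw_k-h_{k+1}$. By (3) and then (4),

$$
\begin{aligned}
2U_k&\le\beta_kw_k^2-\frac{(\beta_kw_k-h_{k+1})^2}{\beta_k-\beta_{k+1}}\\
&\le\beta_kw_k^2-\frac{(\beta_kw_k)^2}{\alpha_{k+1}+\beta_k}+\frac{h_{k+1}^2}{\alpha_{k+1}+\beta_{k+1}}=W_k+V_{k+1}.
\end{aligned}
$$

Summing over $k\in\mathbb Z$ gives

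$$2\sum_kU_k\le\sum_k(V_k+W_k)\le2\sum_kL_k.$$

So on each band, the area below the staircase is at least the mean of the areas below the two curves. Summing over the bands proves (1).

**General concave curves.** A concave curve $R$ is the limit of the regular concave curves $(1-\frac1N)\min(R(x),Nx)+\frac xN$. By Lemma 1, both fairness and (1) pass to a limit point of the corresponding staircase orderings.

**Optimality.** Let $R_a(x)=x$, and let $R_b$ have slope $1+\varepsilon$ on $[0,\frac12]$ and $1-\varepsilon$ on $[\frac12,1]$. A fair curve $C$ divides the region between $R_a$ and $R_b$ into a lower part of area $L$ and an upper part of area $U$.

The map $\sigma(x,y)=(y,R_b(x))$ preserves this region and $C$. It sends a point lying to the lower right of $P\in C$ to a point lying to the upper left of $\sigma(P)\in C$. Hence it maps the lower part into the upper part. It is injective, and its Jacobian has absolute value at least $1-\varepsilon$. Thus $U\ge(1-\varepsilon)L$, which is $L\le(L+U)/(2-\varepsilon)$. ∎

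### D. Proof of Theorem 3

**Forests.** Build each tree by adding leaves. To attach $g'$ to $g$, take a fair ordering of that pair from Theorem 1, or from Theorem 2 in the concave case. Run it alongside the existing ordering, using $\ell_g$ as a common clock. At each value of $\ell_g$ where either ordering pauses in that coordinate, traverse the two paused portions one after the other. The combined ordering projects onto both given ones, so all their xROC curves are preserved. Different trees can be concatenated.

**Three groups with no fair ordering.** Put

$$e(p)=\exp(-2^{-p}),\qquad I_1=(0,\tfrac23),\qquad I_2=(\tfrac52,\tfrac{19}6).$$

Let $R_a(x)=x^{1/2}$ and $R_c(x)=x^{1/4}$. Obtain $R_b$ from $R_a$ by replacing its arcs over $e(I_1)$ and $e(I_2)$ by chords. All three curves are regular and concave.

On the open square, use coordinates $(p,q)$ defined by $(x,y)=(e(p),R_a(e(q)))$. The curves $R_a$, $R_c$ and $R_b$ become $q=p$, $q=p+1$ and $q=\rho(p)$. Here $\rho$ is an increasing homeomorphism with $\rho(p)<p$ on $I_1\cup I_2$ and $\rho(p)=p$ elsewhere.

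Suppose there is a fair ordering. Let $H$ be the common xROC curve of $a$ and $c$, and let $H'$ be that of $b$ and $c$. Then:

- **(a)** $H$ lies in the strip $p\le q\le p+1$ and is invariant under $(p,q)\mapsto(q,p+1)$.
- **(b)** $H'$ is invariant under $(p,\rho(q))\mapsto(q,p+1)$.
- **(c)** If at least one of $p,q$ lies outside $I_1\cup I_2$, then $(p,q)\in H$ if and only if $(p,q)\in H'$.

Facts (a) and (b) are Proposition 1(1) and 1(2). For (c), Proposition 1(3) says that $a$ and $b$ occupy each common point of their curves at the same times. If $p$ lies outside $I_1\cup I_2$, compare $H=\{(F_a,T_c)\}$ with $H'=\{(F_b,T_c)\}$. If $q$ does, compare $H=\{(F_c,T_a)\}$ with $H'=\{(F_c,T_b)\}$.

*Claim.* For each $I=(r,s)\in\{I_1,I_2\}$, the curve $H$ contains a vertical segment $\{p\}\times I$.

Suppose first that some $(p,q_0)\in H$ has $q_0\in I$, $p\notin I$ and $p+1\notin I$. By (a), both $p$ and $p+1$ lie in $(r-1,s+1)$, which misses the other interval. So both lie outside $I_1\cup I_2$. Applying (a), (c), (b) and (c) in turn gives, for every $q$,

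$$
\begin{aligned}
(p,q)\in H&\iff(q,p+1)\in H\iff(q,p+1)\in H'\\
&\iff(p,\rho(q))\in H'\iff(p,\rho(q))\in H.
\end{aligned}
$$

Thus $(p,\rho^k(q_0))\in H$ for all $k\in\mathbb Z$. These heights tend to the two ends of $I$, which proves the claim in this case.

Otherwise, every point of the connected arc $H\cap\{q\in I\}$ has $p\in I$ or $p+1\in I$. These are disjoint open conditions, so one of them holds along the whole arc.

- If $p\in I$ throughout, then $r<p\le q$. Letting $q\downarrow r$ gives $(r,r)\in H$, and (a) gives $(r,r+1)\in H$.
- If $p+1\in I$ throughout, then $q-1\le p<s-1$. Letting $q\uparrow s$ gives $(s-1,s)\in H$, and (a) gives $(s-1,s-1)\in H$.

In either case, the vertical segment joining the two points lies in $H$ and covers the heights in $I$. This proves the claim.

By (a), $H$ is invariant under $(p,q)\mapsto(p+1,q+1)$. So it contains vertical segments over both $I_1=(0,\frac23)$ and $I_2-2=(\frac12,\frac76)$. Their heights overlap and $H$ is monotone, so they lie on the same vertical line. Their union has height $7/6$, which cannot fit in the strip of (a). Hence no fair ordering exists.

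**Cycles.** Given a cycle $g_1,\dots,g_k$, assign $R_b$ to $g_1$, $R_c$ to $g_2$, and $R_a$ to all other groups. Suppose the disparity vanishes on every edge. Proposition 1(3) then forces $g_3,\dots,g_k$ to move identically. So the groups $g_1,g_2,g_3$ have a fair ordering, which is impossible. By Lemma 1, the largest edge disparity attains its minimum over orderings, and this minimum $\delta$ is positive.

**Genericity.** By Lemma 1, the triples that admit a fair ordering form a closed set. Given any triple, shrink it affinely into $[\varepsilon,1]^2$, and place a scaled copy of the triple above in $[0,\varepsilon]^2$. This moves each curve by at most $\varepsilon$.

In a fair ordering of the new triple, (2) and the regularity of the inserted curves force all three groups to reach $(\varepsilon,\varepsilon)$ together. The part of the ordering before that time would be fair for the inserted triple, which is impossible. ∎

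### E. Proofs of Theorem 4 and Corollary 1

Parametrize a strict ordering by $F_1$, and write $F_i=\varphi_i$. Then $\varphi_1$ is the identity, and $\mathrm{xROC}(i,j)$ is the graph of $R_i\varphi_i\varphi_j^{-1}$, where juxtaposition denotes composition.

Fairness for the pair $(1,i)$ reads $R_1\varphi_i^{-1}=R_i\varphi_i$, which is $\varphi_i^2=R_i^{-1}R_1$. Given this, fairness for $(i,j)$ reads $R_1\varphi_i^{-1}\varphi_j^{-1}=R_1\varphi_j^{-1}\varphi_i^{-1}$, which says that $\varphi_i$ and $\varphi_j$ commute. The steps are reversible, since the identity is the only increasing square root of the identity. This proves Theorem 4.

For binormal curves, the maps $R_i^{-1}R_1$ are increasing affine maps in the coordinate $z=\Phi^{-1}(x)$. If they have commuting square roots, they commute. If all are translations, the lines are parallel. Otherwise one of them has a unique fixed point, which all the others must fix, and the lines are concurrent. Conversely, translations have commuting square roots, and so do dilations about a common centre. ∎

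### F. Proof of Proposition 2

**Disparity.** Let $\eta$ be the largest sup distance between one of the four empirical distribution functions and its population version. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [12] says that, for $m$ independent draws, this distance exceeds $\varepsilon$ with probability at most $2e^{-2m\varepsilon^2}$. So $\eta\le\sqrt{\log(8/\gamma)/(2n_{\min})}$ with probability at least $1-\gamma$.

Each cut of the testing-phase ordering is given by one score threshold per group. The training instances above these thresholds form a prefix of the merge. By Lemma 1, each population xROC curve is therefore within $\eta$ of its training version. Theorem 1 now gives $\Delta\mathrm{xROC}\le1/n_{\min}+2\eta$.

**Utility.** We first show that every corner of the polygon $\widehat C$ from Appendix B lies on one of the two empirical ROC curves. Call the excess of the longer word over the shorter one the *backlog*. A letter appended to a nonempty backlog is opposite to its first letter $z$. So the backlog always consists of copies of $z$ followed by copies of the opposite letter.

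A corner is therefore created only when the backlog is empty or consists of copies of a single letter. At such a moment $F_a=F_b$ or $T_a=T_b$. Either equality places the corner, which is $(F_b,T_a)$ or $(F_a,T_b)$, on an empirical ROC curve.

Almost surely $\eta\to0$, so the empirical ROC curves converge to $R_a$ and $R_b$. By Lemma 1, every limit point $C$ of the polygons $\widehat C$ is fair for $R_a,R_b$. Near a point strictly between these curves, the polygons eventually have no corners, so $C$ is locally horizontal or vertical there.

The two ends of a band differ in both coordinates, so $C$ cannot cross a band as a single such segment. It must touch $R_a$ or $R_b$ inside the band. It then contains the $\sigma$-orbit of the touching point, and hence the staircase with those corners.

Thus every limit point is a staircase ordering and satisfies (1). Rounding and the passage to the population change the areas by at most $2/n_{\min}+2\eta$, which tends to zero. ∎
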